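# A Universal Square-Root Law for Optimal Multiple Stopping of Diffusions with Short Refraction Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study options with $n$ exercise rights separated by a refraction time $\delta$, written on a diffusion in any dimension, with finite or infinite maturity. The payoff is assumed integrable and smooth near the American exercise region. As $n\delta\to0$, uniformly in $n$, we express the solution through the one-right problem and two sequences $c_n,a_n$ that depend on neither the diffusion nor the payoff. Near every regular smooth-fit point of the American boundary, the boundary for $n$ rights is displaced by asymptotically $c_n\sqrt\delta$ units of local volatility. If early exercise takes place at such points, the first-order cost of refraction is $a_n\delta$ times an explicit expectation. Finite maturities require two further regularity conditions. We prove that $c_n=\alpha\sqrt n-\rho+o(1)$ and $a_n\sim\alpha^2n^2/2$, where $\alpha\approx0.6388$ and $\rho\approx0.5826$. For perpetual problems with smooth elliptic data and a strictly positive cost of waiting in the exercise region, the price formula needs no assumption on the free boundary. In dimension one we locate the perpetual thresholds within $O(n\delta\log(1/\delta))$.

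*Key words:* optimal multiple stopping; swing options; refraction time; exercise boundary; diffusions

*MSC subject classification:* Primary: 60G40; secondary: 60J60, 35R35

**1. Introduction.** This paper asks where the exercise boundaries of a swing option lie, and what its refraction time costs the holder. A swing option gives $n$ rights to collect a payoff $h(X_t)$, with at least $\delta$ units of time between two exercises. When $\delta=0$, it is a portfolio of $n$ American options. When $\delta>0$, Carmona and Touzi [6] and Carmona and Dayanik [5] reduce it to $n$ ordinary stopping problems, each fed by the solution of the previous one. For linear diffusions, the latter authors construct every value function as a concave majorant. Their construction is explicit except for the expectation over the refraction period. Because of this step, the thresholds for $n\ge2$ are left to numerical computation, even for Brownian motion.

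We show that this step has a model-independent solution when the total waiting time $n\delta$ is small. Let $V(\theta,x)$ be the price of the American option with maturity $\theta\le\infty$, and let $\tau^*$ be its exercise time. Let $f=\beta h-\mathcal Lh$, where $\beta$ is the discount rate and $\mathcal L$ is the generator. This is the rate at which the holder loses by waiting inside the exercise region. Near a regular point of the American boundary, the $n$th boundary is displaced into the continuation region by asymptotically $c_n\sqrt\delta$ units of volatility. For a threshold approached from below, this reads
$$x_n=x_1-\sigma(x_1)\,c_n\sqrt\delta\,(1+o(1)).\tag{1}$$
If early exercise takes place at regular points, the price with $n$ rights at a state in the American continuation region is
$$V_n(\theta,x)=\sum_{k=0}^{n-1}V(\theta-k\delta,x)-a_n\delta\,\Big(\mathbb E_x\big[e^{-\beta\tau^*}f(X_{\tau^*});\ \tau^*<\theta\big]+o(1)\Big).\tag{2}$$
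Both statements hold in any dimension under Assumptions A.1–A.3 of §2, and at finite maturity (2) needs one more condition on the behavior at expiry. The errors tend to zero with $n\delta$, uniformly in $n\ge2$. The constants come from a recursion for the Gaussian random walk. They satisfy $c_2\approx0.2760$, $a_2\approx0.3913$, and
$$c_n=\alpha\sqrt n-\rho+o(1),\qquad a_n=\tfrac12\alpha^2n^2+O(n^{3/2}).\tag{3}$$
Here $\alpha\approx0.6388$ is the positive root of $\alpha^3\Phi(\alpha)=(1-\alpha^2)\Phi'(\alpha)$, with $\Phi$ the standard normal distribution function, and $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$.

In several dimensions the American boundary may have singular points, and the diffusion may hit them with positive probability. For perpetual problems with smooth elliptic data and $f>0$ on the exercise region, we show that these points contribute nothing at first order. Formula (2), with the expectation restricted to regular points, then holds whatever the shape of the boundary. We do not treat jumps, payoffs with kinks in the exercise region, or fixed $n\delta$.

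Earlier work determines the boundaries recursively. Leung et al. [16] and Long and Zhang [17] prove the optimality and ordering of thresholds in Lévy models. De Angelis and Kitapbayev [11] and Ano [1] characterize the boundaries of finite-maturity swing puts by systems of integral equations, with compulsory and optional exercise respectively. The former also show numerically how the boundaries move as $\delta\downarrow0$. The preprint [20] studies finite maturities for one-dimensional diffusions with monotone payoffs. Christensen and Lempa [10] identify the continuation value after a deterministic refraction period as the main obstacle to explicit solutions, and they avoid it by making the period exponential. To our knowledge, neither (1) nor (2) was known, even for two rights on a perpetual Black–Scholes put.

Several ingredients are borrowed. We measure the loss of an exercise against the martingale part of the Snell envelope, as in the dual method of Rogers [21]. Recursions like the one defining $c_n$ underlie the Lévy analyses in [16, 17]. The number $\alpha$ is known from the optimal stopping of integrated Brownian motion; see Miroshnichenko [19] and van Moerbeke [22]. The number $\rho$ is the correction of Chernoff [9] for discrete observation, and the first formula in (3) is an instance of that phenomenon; see also Lai et al. [15]. We use the regularity theory of Caffarelli [4] and Focardi et al. [13], and a probabilistic form of Caffarelli's nondegeneracy argument. Our contribution is to identify the Brownian problem that governs refraction, and to transfer its value and its boundary to general diffusions uniformly in the number of rights.

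In §2 we recall the reduction to ordinary stopping and prove preliminary bounds. The Brownian problem is solved in §3, and the main theorems are proved in §4. In §5 we obtain a rate for linear diffusions, and §6 contains examples.

**2. Multiple stopping: A short review and first estimates.** Let $X$ solve $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ in an open set $E\subset\mathbb R^d$ that it never leaves. The coefficients are locally Lipschitz, $\sigma$ may be degenerate, and the filtration is the augmented filtration of $W$. Fix $\beta\ge0$ and a continuous function $h\ge0$.

We treat together the perpetual case $\Theta=\{\infty\}$ and the finite-maturity case $\Theta=(0,\infty)$. A state is a pair $p=(\theta,x)\in\Theta\times E$, and $p_t=(\theta-t,X_t)$. In the perpetual case we identify $p$ with $x$. Put $Y_t=e^{-\beta t}h(X_t)$ for finite $t\le\theta$, and $Y_t=0$ otherwise. A *rule* is a sequence of $[0,\infty]$-valued stopping times with $\tau_{i+1}\ge\tau_i+\delta$. Define
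$$V_n(p)=\sup\ \mathbb E_x\sum_{i=1}^nY_{\tau_i},\tag{4}$$
where the supremum is over all rules. Let $g_n(p)$ be the same supremum restricted to $\tau_1\ge\delta$, and let $V_0=g_0=0$. The loss from immediate exercise and the exercise region are
$$D_n=V_n-h-g_{n-1}\ge0,\qquad \Gamma_n=\{p\in\Theta\times E:\ D_n(p)=0\}.\tag{5}$$
We write $V,D,\Gamma$ for $V_1,D_1,\Gamma_1$, which do not depend on $\delta$, and $G$ for the projection of $\Gamma$ on $E$. The following assumptions hold throughout.

**A.1.** For each $\theta\in\Theta$, the variables $\sup_tY_t$ are uniformly integrable as $x$ ranges over a compact set. In the perpetual case, $\mathbb E_x\sup_{t\ge T}Y_t\to0$ as $T\to\infty$, locally uniformly in $x$.

**A.2.** The function $h$ is $C^2$ on an open set containing $G$. With $f=\beta h-\mathcal Lh$, the function $f^*(p)=\mathbb E_x\sup_{t\le\theta}e^{-\beta t}(|f|1_G)(X_t)$ is locally bounded.

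**A.3.** In the finite-maturity case, $V$ is Lipschitz in $\theta$ on compact subsets of $\Theta\times E$.

We always write $\varepsilon=n\delta$. The letter $N$ denotes constants independent of $n$ and $\delta$, which may change from line to line.

We recall the reduction from Carmona and Dayanik [5, §§3–4] and, for finite maturities, Bender [2]. For every stopping time $\nu$, the variable $e^{-\beta\nu}V_n(p_\nu)$, taken to be zero after maturity, is the essential supremum and an increasing limit of the conditional rewards of rules with $\tau_1\ge\nu$. Hence $g_n(p)=\mathbb E_x[e^{-\beta\delta}V_n(p_\delta)]$, and both $e^{-\beta t}V_n(p_t)$ and $e^{-\beta t}g_n(p_t)$ are supermartingales. Moreover, $V_n$ is the value of the ordinary stopping problem with reward $h+g_{n-1}$.

By A.1, the process $Y$ depends continuously on $x$ in the norm $\mathbb E\sup_t|\cdot|$, so $V_n(\theta,\cdot)$ is continuous. By induction, $V_n$ is jointly continuous on $\{\theta\ge(n-1)\delta\}$. Indeed, it is there the value of an ordinary problem with horizon $\theta-(n-1)\delta$, continuous reward $h+g_{n-1}$, and a continuous terminal reward $V_n((n-1)\delta,\cdot)$ that dominates this reward. The classical theory (Karatzas and Shreve [14, Appendix D]) then shows that, within this horizon, $e^{-\beta t}V_n(p_t)$ is a martingale up to
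$$\tau^{(n)}=\inf\{t\ge0:\ p_t\in\Gamma_n\}.$$

Write $e^{-\beta t}V(p_t)=M_t-A_t$ for the Doob–Meyer decomposition, with both processes constant after $\theta$. The martingale $M$ is nonnegative and uniformly integrable. The process $A$ is continuous and grows only when $p_t\in\Gamma$. We call $\Lambda_t=M_t-Y_t$ the *cost* of exercising at time $t$. It satisfies $\Lambda_t\ge A_t$ at all times, and $\Lambda_t=A_t+e^{-\beta t}D(p_t)$ for finite $t\le\theta$. By optional sampling,
$$C_n(p):=nV(p)-V_n(p)=\inf\ \mathbb E_x\sum_{i=1}^n\Lambda_{\tau_i}.\tag{6}$$

**Lemma 2.1.** *On $[0,\theta)$,*
$$e^{-\beta t}f(X_t)1_{\operatorname{int}\Gamma}(p_t)\,dt\ \le\ dA_t\ \le\ e^{-\beta t}f(X_t)1_\Gamma(p_t)\,dt.\tag{7}$$

*Proof.* While $X$ stays in the open set of A.2, $e^{-\beta t}D(p_t)$ is a nonnegative continuous semimartingale with drift $e^{-\beta t}f(X_t)\,dt-dA_t$. By Tanaka's formula, this drift restricted to the zero set is half the local time at zero, and so is nonnegative. While $p_t\in\operatorname{int}\Gamma$, the semimartingale vanishes, and so does its drift. ∎

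The next lemma contains the concavity of $V_n$ in $n$ and the nesting of the exercise regions. These properties are known in several settings [1, 16, 18], and we include a short exchange proof.

**Lemma 2.2.** *For $n\ge1$,*
$$V_{n+1}-V_n\le g_n-g_{n-1}\le V_n-V_{n-1}.\tag{8}$$
*If $\theta\ge n\delta$, then*
$$D_n(\theta,x)\le D(\theta-(n-1)\delta,x).\tag{9}$$

*Proof.* Merge two rules, one of which starts at or after $\delta$, and sort the times as $s_1\le s_2\le\cdots$. These are stopping times, and $s_2\ge\delta$. Among any three consecutive times, two come from the same rule, so $s_{j+2}\ge s_j+\delta$. The odd and even terms therefore form two rules with the same total reward as before. Starting from lengths $n+1$ and $n-1$ gives $V_{n+1}+g_{n-1}\le V_n+g_n$. Starting from lengths $n-1$ and $n$ gives $V_{n-1}+g_n\le V_n+g_{n-1}$.

For (9), put $\theta_1=\theta-(n-1)\delta\ge\delta$ and take a rule of length $n$. Use $\tau_1$ for an American option with maturity $\theta_1$. Form a second rule equal to $(\tau_2,\dots,\tau_n)$ on $\{\tau_1\le\theta_1\}$, and to $(\tau_1,\dots,\tau_{n-1})$ elsewhere. It starts at or after $\delta$. No reward is lost, because $\tau_1>\theta_1$ implies $\tau_n>\theta$. Thus $V_n(\theta,x)\le V(\theta_1,x)+g_{n-1}(\theta,x)$. ∎

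By (8), $C_n$ is convex in $n$ and $D_n$ is nonincreasing in $n$. Since $g_{n-1}\le V_{n-1}$, we also have
$$D-(C_n-C_{n-1})\le D_n\le D.\tag{10}$$

**Lemma 2.3.** (i) *If $\theta\ge n\delta$, then*
$$0\le R_n(p):=\sum_{k=0}^{n-1}V(\theta-k\delta,x)-V_n(p)\le\binom n2\delta f^*(p).\tag{11}$$

(ii) *Let $\mathcal K\subset\Theta\times E$ be compact. For small $\varepsilon$, we have on $\mathcal K$*
$$C_k\le Nk^2\delta\quad(k\le3n),\qquad 0\le C_n-C_{n-1}\le N\varepsilon,\qquad D_n\ge D-N\varepsilon.\tag{12}$$

(iii) *Let $\varepsilon$ be small, let $S$ be a bounded stopping time with $p_S\in\mathcal K$, and let $r\in\{0,\dots,2n\}$ be $\mathcal F_S$-measurable. Then $r$ rights can be exercised from time $S+\delta$ onward at a total expected cost of at most $\mathbb E[r(A_S+N\varepsilon)]$.*

*Proof.* (i) The lower bound follows by iterating (9), with $g_{n-1}\le V_{n-1}$. For the upper bound, give the $i$th right the maturity $\theta_i=\theta-(n-i)\delta$, and let $A^i$ be the increasing process of the American option with this maturity. Let $\tau_i$ be the first permitted time $t$ with $D(\theta_i-t,X_t)=0$. Since $D(0,\cdot)=0$, we have $\tau_i\le\theta_i$ and $\mathbb EY_{\tau_i}=V(\theta_i,x)-\mathbb EA^i_{\tau_i}$.

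The function $D$ is nondecreasing in $\theta$, so $A^i$ does not grow while the holder waits for $\tau_j$ with $j\le i$. Before $\tau_i$, it therefore grows only during $i-1$ refraction periods. By (7), $\mathbb EA^i_{\tau_i}\le(i-1)\delta f^*(p)$.

(ii) The first bound follows from (i), A.2 and A.3. Convexity and $C_0=C_1=0$ give $0\le C_n-C_{n-1}\le C_{2n}/n$. Now use (10).

(iii) The infimum of the conditional cost is $rA_S+e^{-\beta S}(rV-g_r)(p_S)$. Since $V_{r+1}\le V+g_r$, we have $rV-g_r\le C_{r+1}\le Nr\varepsilon$ for $r\ge1$. Choose a nearly optimal rule on each event $\{r=j\}$, and enlarge $N$. ∎

**3. The Brownian problem and its constants.** Let $B$ be a standard Brownian motion in some filtration, and put $Qu(x)=\mathbb E_xu(B_1)$. Starting from $w_0=0$, define
$$m_n(x)=x+Qw_{n-1}(x),\qquad w_n=m_n^+.\tag{13}$$
Each $m_n$ is convex and increases strictly from $-\infty$ to $\infty$. We define $c_n$ by
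$$m_n(-c_n)=0.$$
By backward induction,
$$m_n(x)=\sup_{1\le\nu\le n}\mathbb E_x\sum_{i=0}^{\nu-1}B_i,\tag{14}$$
where $\nu$ runs over integer-valued stopping times. Allowing $\nu=0$ gives $w_n$. In particular, $0=c_1<c_2\le c_3\le\cdots$.

Starting from $U_0=0$, define
$$u_n(x)=x^2+QU_{n-1}(x),\qquad U_n(x)=u_n(x\vee(-c_n)),\qquad a_n=u_n(-c_n).\tag{15}$$
By induction, $u_n'=2m_n$ and $U_n'=2w_n$. Hence $a_n=\min u_n$, and $a_n>0$ for $n\ge2$. The function $d_n=u_n-U_n$ vanishes exactly on $[-c_n,\infty)$. It satisfies $0\le d_n(x)\le x^2$, because $m_n(x)\ge x$. For $n=2$, the definitions give $c_2=\mathbb E_0(B_1-c_2)^+$ and $a_2=1-\Phi(c_2)$.

The Brownian counterparts of $A$, $\Lambda$ and $C_n$ are
$$I_t=\int_0^t1_{\{B_s>0\}}\,ds,\qquad \lambda_t=I_t+(B_t^-)^2,\qquad \kappa_n(x)=U_n(x)-n(x^+)^2,$$
with $\lambda_\infty=\infty$.

**Proposition 3.1.** *The infimum of $\mathbb E_x\sum_{i=1}^n\lambda_{\tau_i}$ over rules with refraction time $1$ is $\kappa_n(x)$. Moreover, $\kappa_n=a_n$ on $(-\infty,-c_n]$, $0\le\kappa_n\le\binom n2$, and $0\le\kappa_n'\le n^{3/2}$.*

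*Proof.* By (14), $nx^+\le w_n(x)\le\sum_{i<n}\mathbb E_xB_i^+$. Therefore
$$0\le\kappa_n'(x)\le2\sum_{i<n}\mathbb E_0(B_i-|x|)^+\le n^{3/2}.$$
The sum is integrable in $x$, so $\kappa_n$ is bounded. The process $\kappa_n(B_t)+nI_t$ has drift $w_n'(B_t)\ge0$, which vanishes below $-c_n$. Since $(B_t^+)^2-I_t$ is a martingale,
$$(x^-)^2+\mathbb E_x[\kappa_{n-1}(B_1)+(n-1)I_1]=\kappa_n(x)+d_n(x).\tag{16}$$
By induction and (16), the least cost of a rule that begins at a finite time $\tau_1$ is
$$\mathbb E_x[(\kappa_n+d_n)(B_{\tau_1})+nI_{\tau_1}]\ge\kappa_n(x).$$
Equality holds when $\tau_1$ is the entrance time of $[-c_n,\infty)$. Finally, exercising as soon as permitted when $B\ge0$ gives $\lambda_{\tau_i}\le i-1$, so $\kappa_n\le\binom n2$. ∎

**Proposition 3.2.** *We have $c_n\le\alpha\sqrt n$ for every $n$, and (3) holds.*

*Proof. Step 1.* Put $\gamma_j=\mathbb E_0[((\alpha+B_1)^+)^j]$. The equation defining $\alpha$ is equivalent to $\gamma_1=\alpha\gamma_2$. Gaussian integration by parts then gives $\gamma_3=\alpha\gamma_2+2\gamma_1=3\alpha\gamma_2$. Let
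$$\omega(t,x)=\Big(tx+\frac{\mathbb E_x[(B_t^-)^3]}{3\gamma_2}\Big)1_{\{x>-\alpha\sqrt t\}}.$$
On the curve $x=-\alpha\sqrt t$ we have $\omega=\omega_x=0$, and the right limit of $\omega_{xx}$ is $2\alpha\sqrt t$. Above the curve, $\omega_t=\frac12\omega_{xx}+x$, and $\omega_{xx}$ is positive and decreasing in $x$. For an integer-valued stopping time $\nu\le n$, Itô's formula gives
$$\mathbb E_x\sum_{i<\nu}B_i=\mathbb E_x\int_0^\nu B_s\,ds=\omega(n,x)-\mathbb E_x\omega(n-\nu,B_\nu)-\mathbb E_x\int_0^\nu|B_s|1_{\{B_s\le-\alpha\sqrt{n-s}\}}\,ds.$$
Thus $w_n\le\omega(n,\cdot)$, which gives $c_n\le\alpha\sqrt n$.

Now let $\nu$ be the first integer $i$ with $B_i\le-\alpha\sqrt{n-i}$, or $n$ if there is none. Then $\omega(n-\nu,B_\nu)=0$. Let $H_i$ be the event that $\nu>i$ and $B$ meets the curve during $(i,i+1]$. The curve $s\mapsto-\alpha\sqrt{n-s}$ is increasing, so $\mathbb P(\nu=i+1\mid H_i)\ge1/2$. Hence $\sum_i\mathbb P(H_i)\le2$. Given $H_i$, the interval $(i,i+1]$ contributes at most $\alpha\sqrt n+1$ to the last expectation. Therefore
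$$0\le\omega(n,x)-w_n(x)\le2(\alpha\sqrt n+1).\tag{17}$$

*Step 2.* Put $v_n(y)=w_n(y-\alpha\sqrt n)/(\alpha\sqrt n)$. The same rescaling of $\omega(n,\cdot)$ is at most $(y^+)^2$ and converges to $(y^+)^2$. The functions $v_n$ are convex, so every subsequence has a further subsequence along which $v_{n-k}\to v^{(k)}$ locally uniformly for all $k\ge0$. By (13) and (17),
$$v^{(k)}=(Qv^{(k+1)}-1)^+,\qquad (y^+)^2-2\le v^{(k)}(y)\le(y^+)^2.$$
By iteration, two sequences with these properties differ at $y$ by at most $2\,\mathbb P_y(B_0>0,\dots,B_j>0)$ for every $j$. Hence they coincide. Applying this to a sequence and its shift shows that $v_n\to v$, where $v=(Qv-1)^+$.

The function $Qv-1$ is strictly increasing and has a unique zero $b\ge0$. It is the limit of the rescaled $m_n$, so $\alpha\sqrt n-c_n\to b$. The function $r(y)=y^2-v(y)$ is bounded and satisfies $Qr=r$ on $[b,\infty)$, and it equals $y^2$ on $(-\infty,b]$. Start the Gaussian random walk at $b$, and stop it when it first falls below $b$. This gives $b^2=\mathbb E(b-H)^2$, where $H$ is the absolute value of the first descending ladder height. Therefore $b=\mathbb EH^2/(2\,\mathbb EH)$. This ratio equals $-\zeta(1/2)/\sqrt{2\pi}$; see Chernoff [9] and Chang and Peres [7].

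*Step 3.* By (15), $a_n-a_{n-1}=c_n^2+Q(U_{n-1}-a_{n-1})(-c_n)$. Also,
$$0\le U_{n-1}(x)-a_{n-1}=2\int_{-\infty}^xw_{n-1}\le\tfrac23\alpha\sqrt n\,\big((x+\alpha\sqrt n)^+\big)^3.$$
Hence $a_n-a_{n-1}=\alpha^2n+O(\sqrt n)$, and summation completes the proof. ∎

In particular, $c_n/\sqrt n$ and $a_n/n^2$ are bounded away from zero and infinity for $n\ge2$.

**4. The general case.** We first name the two kinds of boundary point that occur. Both definitions concern only the one-right problem.

**Definition 4.1.** A point $p_0=(\theta_0,z)\in\Gamma$ is *regular* if $f(z)>0$ and there is a $C^1$ function $\xi$ near $p_0$ such that
$$\xi(p_0)=0,\qquad|\sigma(z)^{\top}\nabla_x\xi(p_0)|=1,\qquad D(p)=(f(z)+o(1))\,(\xi(p)^-)^2\quad\text{as }p\to p_0.\tag{18}$$
In the perpetual case, $z\in\Gamma$ is *flat* if $D(z+x)=(e\cdot x)^2+o(|x|^2)$ for a vector $e$ with $\sigma(z)^\top e\ne0$.

Near a regular point, $\Gamma=\{\xi\ge0\}$, and $\xi$ is to first order the signed distance to the boundary in units of volatility. The expansion (18) is what smooth fit and the pricing equation give at a smooth boundary. We verify it in Corollary 4.1 and in §6.

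Until the end of the proof of Theorem 4.1, fix a regular point $p_0$ and rescale $h$ so that $f(z)=1$. Choose a compact neighborhood $\mathcal K$ of $p_0$ on which $\xi$ is $C^1$, $h$ is $C^2$, $f\ge\frac12$, and $\frac12(\xi^-)^2\le D\le2(\xi^-)^2$. Let $\nu_{\mathcal K}$ be the exit time of $p_t$ from $\mathcal K$.

A *scaling sequence* is a sequence of triples $(n,\delta,p)$, with the index suppressed, such that $\varepsilon\to0$, $p\to p_0$, and $y=\xi(p)/\sqrt\varepsilon$ is bounded. Start the diffusion from $p$, and put
$$B_t=y+\varepsilon^{-1/2}\nabla_x\xi(p_0)^\top\sigma(z)W_{\varepsilon t},\qquad A^\varepsilon_t=A_{\varepsilon t}/\varepsilon,\qquad\Lambda^\varepsilon_t=\Lambda_{\varepsilon t}/\varepsilon.$$
Then $B$ is a standard Brownian motion in the filtration $(\mathcal F_{\varepsilon t})$, and the refraction time becomes $1/n$. Define $I$ and $\lambda$ from $B$ as in §3. Since $\xi$ is $C^1$ and the coefficients are continuous, $\xi(p_{\varepsilon t})/\sqrt\varepsilon-B_t\to0$ in probability, uniformly on bounded time intervals. The time that $B$ spends in $[-\eta,\eta]$ before a fixed time has mean $O(\eta)$. Hence (7) and (18) give, for every $T$,
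$$\Delta_T:=\sup_{t\le T}\big(|A^\varepsilon_t-I_t|+|\Lambda^\varepsilon_t-\lambda_t|\big)\to0\quad\text{in probability}.\tag{19}$$

**Proposition 4.1.** *Along every scaling sequence,*
$$\max_{k\le2n}|C_k(p)-\delta\kappa_k(y\sqrt n)|=o(n\varepsilon).$$

*Proof.* We use rescaled time and truncate the cost. Fix $\ell,T>0$. Charge $\Lambda^\varepsilon_t\wedge\ell$ for an exercise at $t<T$, and $A^\varepsilon_T\wedge\ell$ for an exercise at $t\in[T,\infty]$. Let $J_k$ be the least expected charge for $k$ rights. Since $\Lambda\ge A$ and $A$ is increasing, $J_k\le C_k(p)/\varepsilon\le Nk$.

For a reverse bound, let $S$ be the minimum of $T$, $\nu_{\mathcal K}/\varepsilon$, and the first time that $A^\varepsilon=\ell$. Take any rule, and let $J$ be its expected charge. Keep the exercises with $\tau_i<S$ and $\Lambda^\varepsilon_{\tau_i}<\ell$, and cancel the others. The number $r$ of cancelled exercises is known at time $S$. Use these $r$ rights after $S$ as in Lemma 2.3(iii).

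Every kept exercise was charged its true cost, and every cancelled exercise was charged at least $A^\varepsilon_S$. Hence $C_k(p)/\varepsilon\le J+N\,\mathbb Er$. On $\{A^\varepsilon_S=\ell\}$, every cancelled exercise was charged $\ell$, so
$$\mathbb Er\le J/\ell+k\,\mathbb P(A_S^\varepsilon<\ell).$$
Let $J\downarrow J_k$. Using (19) and $\mathbb P(\nu_{\mathcal K}\le\varepsilon T)\to0$, we obtain
$$0\le C_k(p)/\varepsilon-J_k\le Nk\big(\ell^{-1}+\mathbb P(I_T\le\ell+1)+o(1)\big),\tag{20}$$
with $N$ independent of $\ell$ and $T$.

Define $J_k^0$ in the same way from $(\lambda,I)$, using the same filtration. By Proposition 3.1 and Brownian scaling, the untruncated value is $\kappa_k(y\sqrt n)/n$. The proof of (20) applies to this pair as well. Indeed, the $r$ cancelled rights can be used after $S+1/n$ as soon as permitted when $B\ge0$, each at cost at most $I_S+2$.

Comparing the two charges rule by rule gives $|J_k-J_k^0|\le k\,\mathbb E[\ell\wedge\Delta_T]=o(n)$. Combine the three estimates, divide by $n$, and pass to the limit along the sequence. Then let $T\to\infty$, and finally $\ell\to\infty$. The bound tends to zero, because $\mathbb P(I_T\le\ell+1)\to0$ uniformly for bounded $y$. ∎

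The next lemma passes from values to exercise losses. It compares the losses from using $m$ rights at the times $0,\delta,\dots,(m-1)\delta$.

**Lemma 4.1.** *Along every scaling sequence, and for every choice of $1\le m\le n$,*
$$\sum_{i<m}\mathbb E\big[e^{-\beta i\delta}D_{n-i}(p_{i\delta})\big]=\delta\sum_{i<m}\mathbb E\,d_{n-i}(\sqrt n\,B_{i/n})+o(n\varepsilon).\tag{21}$$

*Proof.* By (5), the left-hand side telescopes to $\mathbb EZ-C_n(p)$, where
$$Z=\sum_{i<m}\Lambda_{i\delta}+(n-m)A_{m\delta}+e^{-\beta m\delta}C_{n-m}(p_{m\delta}).$$
By (16), the main term on the right telescopes to $\mathbb EZ^0-\delta\kappa_n(y\sqrt n)$, where
$$Z^0=\varepsilon\sum_{i<m}\lambda_{i/n}+\varepsilon(n-m)I_{m/n}+\delta\kappa_{n-m}(\sqrt n\,B_{m/n}).$$
Proposition 4.1 holds along every scaling sequence, so it applies in probability at the random points $p_{m\delta}$. Together with (19) and the Lipschitz bound on $\kappa_{n-m}$, it gives $(Z-Z^0)/(n\varepsilon)\to0$ in probability.

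It remains to justify taking expectations. The Burkholder–Davis–Gundy inequality gives
$$\mathbb P(\nu_{\mathcal K}\le\varepsilon)=O(\varepsilon^2),\qquad\mathbb E\sup_{t\le\varepsilon\wedge\nu_{\mathcal K}}\xi(p_t)^4=O(\varepsilon^2).$$
On $\{\nu_{\mathcal K}>\varepsilon\}$ we have $0\le Z\le Nn(\varepsilon+\sup_{t\le\varepsilon}\xi(p_t)^2)$. Thus $Z1_{\{\nu_{\mathcal K}>\varepsilon\}}/(n\varepsilon)$ is bounded in $L^2$, as is $Z^0/(n\varepsilon)$. In all cases, $0\le Z\le\sum_{i<m}M_{i\delta}+(n-m)M_{m\delta}$. Since $M$ is bounded on $[0,\nu_{\mathcal K}\wedge1]$, optional sampling gives $\mathbb E[Z;\nu_{\mathcal K}\le\varepsilon]=O(n\varepsilon^2)$. ∎

**Theorem 4.1.** *Let $p_0$ be regular and let $0<\eta<1$. There are a neighborhood $\mathcal U$ of $p_0$ and $\varepsilon_0>0$ such that, for all $n\ge2$ and $\delta>0$ with $n\delta\le\varepsilon_0$,*
$$\mathcal U\cap\{\xi\ge-(1-\eta)c_n\sqrt\delta\}\ \subset\ \mathcal U\cap\Gamma_n\ \subset\ \{\xi\ge-(1+\eta)c_n\sqrt\delta\}.\tag{22}$$

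*Proof.* Suppose not. Since $\Gamma\subset\Gamma_n$ and $\mathcal K\cap\Gamma_n\subset\{D\le N\varepsilon\}$, there is a scaling sequence of counterexamples. Pass to a subsequence along which $y\to y_*$ and either $n$ is constant or $n\to\infty$. Let $\gamma=\lim c_n/\sqrt n>0$. It suffices to prove two claims for every such sequence: if $y_*<-\gamma$, then eventually $p\notin\Gamma_n$; if $y_*>-\gamma$, then eventually $p\in\Gamma_n$.

*Step 1: the case $y_*<-\gamma$.* If $n$ is constant, (21) with $m=1$ gives $D_n(p)/\delta\to d_n(y_*\sqrt n)>0$.

If $n\to\infty$, then $\gamma=\alpha$. Choose $s\in(0,1)$ with $\alpha^2(1+s)<y_*^2$, and put $k=\lfloor(1+s)n\rfloor$. Eventually $y\sqrt n<-c_k$. Convexity, Proposition 4.1 and (3) give
$$(C_n-C_{n-1})(p)\le\frac{C_k(p)-C_n(p)}{k-n}=\delta\,\frac{a_k-a_n}{k-n}+o(\varepsilon)=\alpha^2(1+s/2)\,\varepsilon+o(\varepsilon).$$
Since $D(p)=y_*^2\varepsilon+o(\varepsilon)$, (10) gives $D_n(p)>0$ eventually.

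*Step 2: if $y_*>-\gamma$, then $D_n(p)=o(\varepsilon)$.* For constant $n$, this again follows from (21) with $m=1$. In general, before $\tau^{(n)}$ the discounted $V_n$ is a martingale, while the discounted $g_{n-1}$ is always a supermartingale. Hence, for every bounded stopping time $\nu\le\tau^{(n)}\wedge\nu_{\mathcal K}$,
$$\mathbb E\big[e^{-\beta\nu}D_n(p_\nu)\big]\ge D_n(p)+\mathbb E\int_0^\nu e^{-\beta t}f(X_t)\,dt.\tag{23}$$
Take $\nu=t\wedge\tau^{(n)}\wedge\nu_{\mathcal K}$ with $t\le\varepsilon$. The function $D_n$ is nonnegative, vanishes on $\Gamma_n$, and is at most $D$. It follows that $\mathbb E[e^{-\beta t}D_n(p_t)]\ge D_n(p)-O(\varepsilon^2)$.

Now let $n\to\infty$, fix $s\in(0,1)$, and take $m=\lceil sn\rceil$ in (21). Since $D_{n-i}\ge D_n$ and $d_{n-i}(x)\le x^21_{\{x<-c_{n-m}\}}$, division by $m\varepsilon$ gives
$$\limsup\frac{D_n(p)}\varepsilon\le\mathbb E_{y_*}\Big[\sup_{t\le s}B_t^2;\ \inf_{t\le s}B_t\le-\alpha\sqrt{1-s}\Big].$$
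The right-hand side tends to zero as $s\downarrow0$.

*Step 3: if $y_*>-\gamma$, then eventually $D_n(p)=0$.* Fix $r>0$, and let $\mathcal K'$ be the set of states $(\theta-t,x')$ with $0\le t\le r^2\varepsilon$ and $|x'-x|\le r\sqrt\varepsilon$. If $r$ is small, $\xi/\sqrt\varepsilon$ eventually exceeds $-\gamma$ by a fixed margin on $\mathcal K'$. Step 2, applied at maximizers, gives $\max_{\mathcal K'}D_n=o(\varepsilon)$.

Suppose that $p\notin\Gamma_n$. Let $\nu'$ be the minimum of $r^2\varepsilon$ and the first time that $|X_t-x|=r\sqrt\varepsilon$, and put $\nu=\nu'\wedge\tau^{(n)}>0$. By (23) and Itô's formula,
$$\tfrac14\mathbb E\nu\le\mathbb P(\nu=\nu')\max_{\mathcal K'}D_n,\qquad r^2\varepsilon\,\mathbb P(\nu=\nu')\le\mathbb E\big[\nu+|X_\nu-x|^2\big]\le N\,\mathbb E\nu.$$
Thus $\max_{\mathcal K'}D_n\ge r^2\varepsilon/(4N)$, which is eventually impossible. ∎

At a flat point the holder can wait at almost no cost, and refraction is free to first order.

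**Lemma 4.2.** *If $z$ is flat, then $C_n(z)=o(n\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Start $X$ at $z$, rescale as before, and put $B_t=\varepsilon^{-1/2}e^\top\sigma(z)W_{\varepsilon t}$. This Brownian motion has nonzero variance. Uniformly on $[0,T]$, $D(X_{\varepsilon t})/\varepsilon-B_t^2\to0$ in probability. Hence the rescaled time spent in $\Gamma$ tends to zero. By (7), $A_T^\varepsilon\to0$ and $\sup_{t\le T}|\Lambda_t^\varepsilon-B_t^2|\to0$ in probability.

Fix $\eta\in(0,1)$. Let $S$ be the minimum of $T$, the exit time from a compact neighborhood of $z$, and the first time that $A_t^\varepsilon+|\Lambda_t^\varepsilon-B_t^2|=\eta$. Before $S$, exercise as soon as permitted when $B_t^2\le\eta$. Each such exercise has rescaled cost at most $2\eta$. Use any remaining rights as in Lemma 2.3(iii).

If rights remain, fewer than $n$ intervals of length $1/n$ cover $\{t<S:B_t^2\le\eta\}$. Since $\mathbb P(S<T)\to0$,
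$$\limsup\frac{C_n(z)}{n\varepsilon}\le2\eta+N\,\mathbb P\Big(\int_0^T1_{\{B_t^2\le\eta\}}\,dt\le1\Big).$$
Let $T\to\infty$ and then $\eta\downarrow0$. ∎

**Theorem 4.2.** *Let $p=(\theta,x)\notin\Gamma$ and $\tau^*=\tau^{(1)}\wedge\theta$. Suppose that, almost surely on $\{\tau^*<\theta\}$, the point $p_{\tau^*}$ is regular or, in the perpetual case, flat. If $\theta<\infty$, suppose also that $\mathbb P_x(\tau^*=\theta,\ X_\theta\in\overline G)=0$. Put*
$$\Pi(p)=\mathbb E_x\big[e^{-\beta\tau^*}f(X_{\tau^*});\ \tau^*<\theta,\ p_{\tau^*}\text{ is regular}\big].$$
*Then, as $n\delta\to0$ and uniformly in $n\ge2$,*
$$V_n(\theta,x)=\sum_{k=0}^{n-1}V(\theta-k\delta,x)-a_n\delta\,\big(\Pi(p)+o(1)\big).\tag{24}$$

*Proof.* Take any sequence $(n,\delta)$ with $n\ge2$ and $\varepsilon\to0$. Let $\chi_j$ be the minimum of $j$, $\theta-1/j$, and the exit time from the $j$th set of a compact exhaustion of $E$. Then $\chi_j\uparrow\theta$. Fix a large $j$, and put $\chi=\chi_j$ and $\nu=\tau^{(n)}\wedge\chi$.

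By (9) and the monotonicity of $D$ in $\theta$, none of the American options in (11) reaches its exercise region before $\nu$. Consequently
$$\frac{R_n(p)}{a_n\delta}=\mathbb EH,\qquad H:=\frac{e^{-\beta\nu}R_n(p_\nu)}{a_n\delta}.$$
By (11), $0\le H\le N_0e^{-\beta\nu}f^*(p_\nu)$, where $N_0=\sup_{n\ge2}\binom n2/a_n<\infty$. In particular, $H$ is bounded for fixed $j$. By (12), $\nu\to\tau^*\wedge\chi$ almost surely, and eventually $\nu=\chi$ on $\{\tau^*>\chi\}$. We consider three events.

First suppose that $\tau^*\le\chi$ and $p_{\tau^*}$ is regular. We argue path by path, with the function $\xi$ of that point. Eventually $p_\nu\in\partial\Gamma_n$, and $p_\nu\to p_{\tau^*}$. Theorem 4.1 gives $\xi(p_\nu)/\sqrt\delta=-c_n+o(\sqrt n)$. Propositions 3.1 and 4.1 then give
$$C_n(p_\nu)=f(X_{\tau^*})\,a_n\delta+o(n\varepsilon).$$
Moreover, (18) gives
$$(C_n-R_n)(p_\nu)=\sum_{k<n}\big[D(p_\nu)-D(\theta-\nu-k\delta,X_\nu)\big]=o(n\varepsilon),$$
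because the values of $\xi$ at these states are $O(\sqrt\varepsilon)$ and differ by $O(\varepsilon)$. Thus $H\to e^{-\beta\tau^*}f(X_{\tau^*})$ on this event.

Next let $\Omega_0$ be the event that $\tau^*\le\chi$ and $X_{\tau^*}$ is flat. This occurs only in the perpetual case, where $R_n=C_n$. The process $H_t=e^{-\beta t}C_n(X_t)/(a_n\delta)$ is a uniformly bounded submartingale on $[0,\tau^*\wedge\chi]$. The martingale $\pi_t=\mathbb P(\Omega_0\mid\mathcal F_t)$ is continuous, so $\pi_\nu\to1_{\Omega_0}$. By Lemma 4.2 and bounded convergence,
$$\mathbb E[H;\Omega_0]=\mathbb E[H_\nu\pi_\nu]+o(1)\le\mathbb E[H_{\tau^*\wedge\chi}\,\pi_\nu]+o(1)=\mathbb E[H_{\tau^*};\Omega_0]+o(1)\to0.$$

Finally, the strong Markov property gives
$$\limsup\mathbb E[H;\tau^*>\chi]\le N_0\,\mathbb E\Big[\sup_{\chi\le t\le\theta}e^{-\beta t}(|f|1_G)(X_t);\ \tau^*>\chi\Big].$$
As $j\to\infty$, the variable under this expectation is almost surely eventually zero. This is clear if $\tau^*<\theta$. If $\tau^*=\theta=\infty$, the path never visits $G$. If $\tau^*=\theta<\infty$, then $X_\theta\notin\overline G$. By A.2 and dominated convergence, letting $j\to\infty$ yields $R_n(p)/(a_n\delta)\to\Pi(p)$. ∎

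For smooth perpetual elliptic problems, the hypothesis on the boundary holds automatically.

**Corollary 4.1.** *Consider the perpetual case. Suppose that $\mu$ and $\sigma$ are $C^\infty$, that $\sigma\sigma^\top$ is positive definite, that $h$ is $C^\infty$ near $\Gamma$, and that $f>0$ on $\Gamma$. Then, for every $x\notin\Gamma$,*
$$V_n(x)=nV(x)-a_n\delta\,(\Pi(x)+o(1))$$
*as $n\delta\to0$, uniformly in $n\ge2$. The regular points are exactly the points of $\partial\Gamma$ at which $\Gamma$ has positive Lebesgue density.*

*Proof.* Near $\Gamma$, the function $D$ belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$ and solves $(\mathcal L-\beta)D=f1_{\{D>0\}}$; see Bensoussan and Lions [3, Chapter 3]. With $a=\sigma\sigma^\top$, this becomes
$$\operatorname{div}(a\nabla D)=\tilde f\,1_{\{D>0\}},\qquad\tilde f=2(f+\beta D-\mu\cdot\nabla D)+(\operatorname{div}a)\cdot\nabla D.$$
The function $\tilde f$ is Hölder continuous and positive near $\partial\Gamma$. We may therefore use the following results of Caffarelli [4], in the form given by Focardi et al. [13, Proposition 3.2, Theorem 1.1 and §4].

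(a) The rescalings $r^{-2}D(z+r\,\cdot)$ are bounded in $W^{2,q}$ on every ball as $r\downarrow0$, locally uniformly in $z\in\partial\Gamma$. For fixed $z$, they converge locally uniformly, either to $((e\cdot x)^-)^2$ with $e\ne0$ or to a nonzero nonnegative quadratic form.

(b) Near a point of the first kind, $\Gamma$ is one closed side of a $C^1$ hypersurface.

(c) The points at which the limiting form has a $k$-dimensional kernel lie in countably many $k$-dimensional $C^1$ manifolds.

At every point of the second kind, $\Gamma$ has density zero. Those with $k=d-1$ are flat. Those with $k\le d-2$ form a set of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure, which is polar for an elliptic diffusion.

It remains to prove (18) at a point $z$ of the first kind. Choose a $C^1$ function $\xi$ with $\Gamma=\{\xi\ge0\}$ locally, normalized as in (18). Let $x_j\to z$ with $x_j\notin\Gamma$, let $z_j$ be a nearest point of $\Gamma$, and put $r_j=|x_j-z_j|$. By (a), the functions $r_j^{-2}D(z_j+r_j\,\cdot)$ have locally uniform subsequential limits in $W^{2,q}_{\rm loc}$.

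Any such limit $u$ vanishes on $\{\nabla\xi(z)\cdot x\ge0\}$ and solves $\frac12\operatorname{tr}(a(z)\nabla^2u)=f(z)$ on the other half-space. Hence $u-f(z)((\nabla\xi(z)\cdot x)^-)^2$ solves the homogeneous equation on $\mathbb R^d$. It is analytic and vanishes on a half-space, so it is zero. Since $|\xi(x_j)|/r_j\to|\nabla\xi(z)|>0$, we conclude that $D(x_j)/\xi(x_j)^2\to f(z)$. Theorem 4.2 now applies. ∎

**5. The case of linear diffusions.** For perpetual problems in dimension one, the concave transformation used by Carmona and Dayanik [5, §5] gives a rate in Theorem 4.1. We consider a threshold approached from below. The other case follows by reflection.

**Theorem 5.1.** *Let $d=1$ and $\theta=\infty$. Suppose that, near a point $x_1$, the functions $\mu,\sigma,h$ are $C^\infty$, $\sigma>0$, $f>0$, and $\Gamma$ coincides with $[x_1,\infty)$. There are a neighborhood of $x_1$ and constants $N,\varepsilon_0>0$ such that, whenever $n\delta\le\varepsilon_0$, the region $\Gamma_n$ coincides there with a half-line $[x_n,\infty)$, and*
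$$\big|x_n-x_1+\sigma(x_1)c_n\sqrt\delta\big|\le N\,n\delta\log(1/\delta).\tag{25}$$
*In particular, if $n\to\infty$, $\delta\to0$ and $n\sqrt\delta\log(1/\delta)\to0$, then*
$$x_n=x_1-\alpha\,\sigma(x_1)\sqrt{n\delta}+\rho\,\sigma(x_1)\sqrt\delta+o(\sqrt\delta).$$

*Proof.* Choose positive solutions $\varphi,\psi$ of $\mathcal Lu=\beta u$ near $x_1$ such that $F=\psi/\varphi$ has $F'>0$. Put
$$\hat u=(u/\varphi)\circ F^{-1},\qquad s=(\sigma F')\circ F^{-1},\qquad y_1=F(x_1).$$
This transformation turns $\mathcal L-\beta$ into $\frac12s^2\partial_y^2$, and $\beta$-excessive functions into concave functions. We work on a small fixed interval around $y_1$ on which $\hat h''<0$. Let $J$ be a smaller closed interval around $y_1$.

*Step 1.* For $1\le k\le n$, the function $\hat h+\hat g_{k-1}$ is strictly concave, and it is smooth by interior parabolic regularity. Its majorant $\hat V_k$ is affine on each continuation interval, so no such interval has both ends in our neighborhood. By (12), the exercise set there is an interval with left end $y_k\in[y_1-N\sqrt\varepsilon,y_1]$. Let $l_k$ be the slope of $\hat V_k$ to the left of $y_k$. A concave majorant is differentiable where it touches a smooth function. Therefore
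$$\hat V_k'=l_k-e_k^+,\qquad e_k:=l_k-\hat h'-\hat g_{k-1}',$$
and $e_k$ is strictly increasing with zero $y_k$. Put $l_0=e_0=0$.

The function $\hat C_k-\hat C_{k-1}$ is $O(\varepsilon)$ by (12), and it is affine on a fixed interval to the left of $y_1$. Hence $l_k-l_{k-1}-l_1=O(\varepsilon)$, uniformly in $k\le n$.

*Step 2.* Let $u(t,\cdot)$ be the transform of $x\mapsto\mathbb E_x[e^{-\beta t}V_{k-1}(X_t)]$. It is concave and lies between $0$ and $n\hat V$, so $|u_y|\le Nn$ on $J$. Concavity also gives $u_y(t,\cdot)\to\hat V_{k-1}'$ uniformly on $J$ as $t\downarrow0$. For $t>0$, the function $u$ is smooth and solves $u_t=\frac12s^2u_{yy}$. Thus $u_y$ solves the backward equation of
$$d\Xi_t=(ss')(\Xi_t)\,dt+s(\Xi_t)\,dB_t,\qquad B_0=0.$$
Let $\nu_J$ be the exit time of $\Xi$ from $J$, and put $q=l_1-\hat h'$. Itô's formula for $u_y(\delta-t,\Xi_t)$ and Step 1 give
$$e_k(y)=q(y)+O(\varepsilon)+O(n)\,\mathbb P_y(\nu_J\le\delta)+\mathbb E_y\big[e_{k-1}^+(\Xi_\delta);\ \delta<\nu_J\big].$$
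By backward induction, with $\nu$ ranging over integer-valued stopping times of $(\mathcal F_{i\delta})$,
$$e_n(y)=\sup_{1\le\nu\le n}\mathbb E_y\sum_{i<\nu}\big(q(\Xi_{i\delta})+O(\varepsilon)\big)1_{\{i\delta<\nu_J\}}+O(n)\,\mathbb P_y(\nu_J\le\varepsilon).\tag{26}$$

*Step 3.* Put $\xi(y)=\int_{y_1}^ydv/s(v)$ and $L=\log(1/\delta)$, where we may assume $L\ge1$. Then $q=b\xi+O(\xi^2)$ for some $b>0$, and $\xi(\Xi_t)=\xi(y)+B_t+O(t)$ before $\nu_J$. If $L\sqrt\varepsilon$ exceeds a fixed positive constant, (25) follows from $|x_n-x_1|\le N\sqrt\varepsilon$ and $c_n\le\alpha\sqrt n$. We may therefore assume that $L\sqrt\varepsilon$ is small.

Let $|\xi(y)|\le\sqrt\varepsilon$. Outside an event of probability $O(\delta^4)$, we have $\max_{t\le\varepsilon}|B_t|\le3\sqrt{\varepsilon L}$. In that case $\nu_J>\varepsilon$, and each summand of (26) equals $b(\xi(y)+B_{i\delta})+O(\varepsilon L)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(n\delta^2)$ to either sum. Because $\nu\ge1$, this error and the last term of (26) can be absorbed in the first summand. Comparison with (14) gives
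$$b\sqrt\delta\;m_n\Big(\frac{\xi(y)-N\varepsilon L}{\sqrt\delta}\Big)\le e_n(y)\le b\sqrt\delta\;m_n\Big(\frac{\xi(y)+N\varepsilon L}{\sqrt\delta}\Big).$$
The two points with $\xi(y)=-c_n\sqrt\delta\pm N\varepsilon L$ lie in the permitted range, since $\alpha<1$ and $L\sqrt\varepsilon$ is small. The zero $y_n$ of $e_n$ lies between them. Finally, $\xi(y_n)=(x_n-x_1)/\sigma(x_1)+O(\varepsilon)$. This proves (25), and the last assertion follows from (3). ∎

**6. Examples.** In this section $\beta>0$. The integrability requirements of A.1 and A.2 hold whenever there is a $C^2$ function $u\ge1$ with $\mathcal Lu\le\beta u$ and $(h+|f|1_G)^2\le Nu$. This follows from the maximal inequality for the supermartingale $e^{-\beta t}u(X_t)$. All limits below are taken as $n\delta\to0$, uniformly in $n\ge2$.

**6.1. Brownian motion.** Let $h(x)=x^+$. Then $\Gamma=[x_1,\infty)$ with $x_1=1/\sqrt{2\beta}$, and $f(x)=\beta x$. We may take $u=N+x^2$. Therefore
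$$x_n=\frac1{\sqrt{2\beta}}-c_n\sqrt\delta+O\big(n\delta\log\tfrac1\delta\big),\qquad\frac{V_n(x)}{V(x)}=n-\beta a_n\delta\,(1+o(1)),\quad x<x_1.$$

**6.2. Mean-reverting diffusions.** Consider the two mean-reverting models of [5, §§6.3–6.4], with strike $K>0$. For $dX_t=k(m-X_t)\,dt+\sigma\,dW_t$ and $h(x)=(e^x-K)^+$,
$$f(x)=\big(\beta+k(x-m)-\tfrac12\sigma^2\big)e^x-\beta K.$$
For $dX_t=kX_t(m-X_t)\,dt+\sigma X_t\,dW_t$ and $h(x)=(x-K)^+$,
$$f(x)=\beta(x-K)-kx(m-x).$$
We may take $u=N+e^{4x}$ and $u=N+x^4$, respectively. In both models, the one-right exercise region is a half-line $[x_1,\infty)$ [5, §§6.3.1 and 6.4.1].

Each expression for $f$ has one zero in the state space, and $f'>0$ there. This zero cannot be $x_1$, since $(\mathcal L-\beta)D=f$ and $D(x_1)=D'(x_1)=0$ would then make $D$ negative on the left. As $f\ge0$ on $\Gamma$, it follows that $f>0$ on $\Gamma$. Hence (25) holds, with local volatility $\sigma$ in the first model and $\sigma x_1$ in the second. Moreover,
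$$\frac{V_n(x)}{V(x)}=n-a_n\delta\,\frac{f(x_1)}{h(x_1)}\,(1+o(1)),\qquad x<x_1.$$

**6.3. The Black–Scholes put.** Let $dX_t=X_t(\beta\,dt+\sigma\,dW_t)$ and $h(x)=(K-x)^+$, so that $f=\beta K$ on $(0,K)$. For finite maturities, $\Gamma=\{x\le b(\theta)\}$, where $b<K$, $b(0+)=K$, and $b$ is $C^1$ on $(0,\infty)$; see Chen and Chadam [8]. The value $V$ is $C^1$ for $\theta>0$; see De Angelis and Peskir [12]. Thus A.1–A.3 hold. In the continuation region below $K$,
$$\tfrac12\sigma^2x^2D_{xx}=\beta K+D_\theta-\beta xD_x+\beta D,$$
and the right-hand side tends to $\beta K$ at the boundary. Every boundary point is therefore regular, with $\xi=(b(\theta)-x)/(\sigma b(\theta_0))$. The condition at expiry holds because $X_\theta<K$ implies $\tau^*<\theta$, and $\mathbb P_x(X_\theta=K)=0$.

Ano [1] shows that $\Gamma_n=\{x\le b_n(\theta)\}$ for a single boundary $b_n$. For fixed $\theta>0$ and $x>b(\theta)$, Theorems 4.1 and 4.2 give
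$$b_n(\theta)=b(\theta)\big(1+\sigma c_n\sqrt\delta\,(1+o(1))\big),$$
$$V_n(\theta,x)=\sum_{k=0}^{n-1}V(\theta-k\delta,x)-\beta Ka_n\delta\;\mathbb E_x\big[e^{-\beta\tau^*};\tau^*<\theta\big]\,(1+o(1)).$$
The same formulas hold for the perpetual put of [6]. There $b=cK/(1+c)$ with $c=2\beta/\sigma^2$, and the expectation equals $(b/x)^c$.

**6.4. A perpetual basket put.** Let $X$ consist of $d$ geometric Brownian motions with drift $\beta$ and a nondegenerate covariance matrix, and let $h(x)=(K-\sum_ix_i)^+$. Since $V>0$, we have $\Gamma\subset\{h>0\}$, where $f=\beta K$. Thus Corollary 4.1 applies.

The function $V$ is $1$-Lipschitz in each coordinate. Hence $z\in\Gamma$ implies $z'\in\Gamma$ whenever $0<z_i'\le z_i$ for all $i$. Every boundary point is therefore a point of positive density, and so is regular. It follows that (22) holds at every boundary point, and
$$V_n(x)=nV(x)-\beta Ka_n\delta\,\big(\mathbb E_x[e^{-\beta\tau^*}]+o(1)\big),\qquad x\notin\Gamma.$$
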